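\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathptmx,booktabs,cite}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\Ex}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Proj}{Proj}

\title{\LARGE\bf Uniqueness and Convergence in the Memory Market Game:\\
A Short Proof for Quadratic Costs and Low Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Wadhwa and Sultana:
when effort costs are quadratic and their curvature exceeds an explicit
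bound, the Memory Market Game has exactly one pure equilibrium, and
synchronous projected-gradient play with a suitable constant step converges
to it geometrically. Centring the stakes and the score direction bounds the
curvature of each agent's benefit by a multiple of a variance. The triangle
inequality then makes the gradient step a contraction. No matrix entry of
the softmax derivatives is computed, and no equilibrium existence theorem is
invoked. The proof recovers every conclusion and constant of the original
theorem, with a weaker curvature hypothesis, a step-size range at least as
long, and a rate at least as fast. A separate refinement finds the best
numerical constant in the monotonicity estimate.
\end{abstract}

\section{INTRODUCTION}

When a platform divides a fixed amount of attention among past events,
effort spent on one event changes the return to effort on all the others.
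Wadhwa and Sultana \cite{WS} model this competition as the Memory Market
Game (MMG), in which $n$ agents pay to raise or lower scores and a softmax
rule with gain $\lambda$ allocates a capacity $M$. Their main theorem
\cite[Thm.~2]{WS} concerns quadratic costs. If the cost curvature exceeds
$5n\lambda^2M\hat g$, where $\hat g$ is the largest absolute stake, then the
pseudo-gradient is strongly anti-monotone, the pure equilibrium is unique,
and projected-gradient play with small steps converges at an explicit rate.

Their proof studies the Jacobian of the whole game. It computes the second
partial derivatives of the softmax, bounds their absolute sums, and estimates
the row sums and the column sums of the Jacobian. Both are used because that
matrix need not be symmetric. We work instead with one agent's benefit as a
function of the scores. Its Hessian is symmetric, so it is enough to expand
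the benefit along a line.

We make three contributions, all for quadratic costs. First, one centred
expansion replaces the matrix estimates (Lemma~\ref{lem:curv}) and lowers the
factor $5$ to $4$. Second, under the resulting curvature condition, one
triangle inequality gives the contraction behind existence, uniqueness and an
improved rate (Theorem~\ref{thm:main}). These two steps are the whole proof.
Third, an optional refinement lowers the factor to $4/(3\sqrt3)$, which is
best possible for the monotonicity estimate (Proposition~\ref{prop:sharp}).

\textit{Related literature:}
The closest argument is that of \cite{WS}, the only earlier proof of the
theorem known to us. We keep its separation of benefit from cost and its use
of a contraction. Drousiotis, Spirakis and Nikoletseas \cite{DSN} prove an
analogous result for a logit contest with one scalar effort per player, using
entrywise bounds, Gershgorin's theorem and Rosen's criterion \cite{Rosen}.

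A second line of work bounds softmax derivatives. Mei et al.\
\cite[Lemma~2]{Mei} show that a softmax average of rewards in $[0,1]$ is
$5/2$-smooth. Inserted in our argument, that bound would give the factor
$10$, which is too large. Identity \eqref{eq:hess} below is the classical
fact that third derivatives of a log-partition function are third central
moments. Bounding such derivatives by a variance is the idea behind
self-concordant-like analysis \cite{Bach,TLC}. Wang \cite{Wang} uses the
variance form of the first softmax derivative to show that logit response
maps contract. Lemma~\ref{lem:curv} belongs to this family, and we prove it
from scratch.

A third line solves variational inequalities by iterating a projection, an
idea found in Lions and Stampacchia \cite{LS}; see also \cite{FP}. The
modulus we obtain is the familiar one for gradient descent on a strongly
convex function \cite{Polyak}. Our contribution is the short route that these
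ideas give to the theorem of \cite{WS}, together with the improved constants.

\section{THE MEMORY MARKET GAME}

We recall the model of \cite{WS} in its quadratic-cost case ($\tau=1$ there).
Vector norms are Euclidean and matrix norms are spectral.

\subsection{Agents, events and capacity}

The agents are $\NN=\{1,\dots,n\}$ and the events form a finite set $\E$,
with importance vector $\omega\in\R_+^{\E}$. Agent $i$ is eligible for
$\E_i\subseteq\E$ and chooses $\sigma_i=(r_i,f_i)$, where
$r_i,f_i\in\R_+^{\E_i}$ are its preservation and suppression efforts. A
profile $\sigma$ thus consists of $2n$ \emph{blocks}. Extending each block by
zero to $\E$, define the scores and allocations
\begin{equation}\label{eq:model}
S(\sigma)=\omega+\sum_{i\in\NN}(r_i-f_i),\quad
x_e(S)=\frac{M\exp(\lambda S_e)}{\sum_{k\in\E}\exp(\lambda S_k)},
\end{equation}
where $M,\lambda>0$.

\subsection{Budgets, payoffs and equilibrium}

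Agent $i$ has stakes $\gamma_i\in\R^{\E}$, and
$\hat g:=\max_{i,e}|\gamma_i(e)|$. We allow arbitrary real stakes, which
covers the reputational formula of \cite{WS}. The agent's benefit, cost and
payoff are
\begin{align*}
V_i(S)&=\textstyle\sum_{e\in\E}\gamma_i(e)x_e(S),\\
T_i(\sigma_i)&=c_r\|r_i\|^2+c_f\|f_i\|^2,\\
U_i(\sigma)&=V_i(S(\sigma))-T_i(\sigma_i),
\end{align*}
with $c_r,c_f>0$. Write $c_{\min}$ and $c_{\max}$ for the smaller and larger
of $c_r,c_f$. A budget $0<B_i<\infty$ defines the nonempty compact convex set
$\Sigma_i=\{\sigma_i\ge0:T_i(\sigma_i)\le B_i\}$, and
$\Sigma=\prod_i\Sigma_i$.

\begin{definition}[MME]
A \emph{Memory Market Equilibrium} is a profile $\sigma\in\Sigma$ in which
each $\sigma_i$ maximizes $U_i(\cdot,\sigma_{-i})$ over $\Sigma_i$.
\end{definition}

The \emph{pseudo-gradient} is $F=(F_i)_{i\in\NN}$ with
$F_i=\nabla_{\sigma_i}U_i$. \emph{Projected-gradient play} with step $\eta>0$
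is the iteration
\[
\sigma^{t+1}=\Phi(\sigma^t),\qquad
\Phi(\sigma):=\Proj_\Sigma\big(\sigma+\eta F(\sigma)\big).
\]
Besides calculus and Banach's contraction principle, we use two textbook
facts about projection onto a nonempty closed convex set $C$. It is
nonexpansive, and a point $y\in C$ satisfies $\Proj_C(y+v)=y$ exactly when
$\langle v,y'-y\rangle\le0$ for all $y'\in C$.

\section{STRUCTURE AND DYNAMICS}

\subsection{Curvature of one agent's benefit}

The shares $x_e/M$ form a probability distribution on $\E$, and $V_i/M$ is
the mean stake under it.

\begin{lemma}[Curvature]\label{lem:curv}
Each $\nabla V_i$ is $2\lambda^2M\hat g$-Lipschitz on $\R^{\E}$.
\end{lemma}

\begin{proof}
Fix $S,u\in\R^{\E}$. Let $\Ex$ denote the average over events with weights
$x_e(S)/M$, and put $\bar\gamma=\gamma_i-\Ex\gamma_i$ and $\bar u=u-\Ex u$.
By \eqref{eq:model},
$V_i(S+tu)=M\,\Ex[\gamma_i\exp(\lambda tu)]/\Ex[\exp(\lambda tu)]$.
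Subtracting $V_i(S)=M\,\Ex\gamma_i$ and cancelling $\exp(\lambda t\,\Ex u)$
gives
\[
V_i(S+tu)-V_i(S)
=M\,\frac{\Ex[\bar\gamma\exp(\lambda t\bar u)]}{\Ex[\exp(\lambda t\bar u)]}.
\]
Since $\Ex\bar\gamma=\Ex\bar u=0$, the numerator is $O(t)$ and the
denominator is $1+O(t^2)$ as $t\to0$. The fraction therefore equals its
numerator up to $O(t^3)$, and comparing coefficients of $t^2$ yields
\begin{equation}\label{eq:hess}
u^\top\nabla^2V_i(S)\,u=\lambda^2M\,\Ex[\bar\gamma\,\bar u^2].
\end{equation}
Now $|\bar\gamma|\le2\hat g$ and $\Ex[\bar u^2]\le\Ex[u^2]\le\|u\|^2$. As the
Hessian is symmetric, its norm is at most $2\lambda^2M\hat g$ at every $S$,
and the mean value inequality finishes the proof.
\end{proof}

The number of events does not enter, because \eqref{eq:hess} is an average.

\subsection{Projected gradient play}

Theorem~2 of \cite{WS} consists of parts (i), (ii) and (iv) below, for the
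particular value $L=5n\lambda^2M\hat g$.

\begin{theorem}[Uniqueness and geometric convergence]\label{thm:main}
In the quadratic-cost MMG, let $L$ satisfy
\[
4n\lambda^2M\hat g\le L<2c_{\min},
\]
and put $\mu:=2c_{\min}-L$ and $\ell:=2c_{\max}+L$. Then:
\begin{enumerate}
\item[(i)] for all $\sigma,\sigma'\in\Sigma$,
\[
\langle F(\sigma)-F(\sigma'),\sigma-\sigma'\rangle
\le-\mu\|\sigma-\sigma'\|^2;
\]
\item[(ii)] there is exactly one MME $\sigma^\star$;
\item[(iii)] for $0<\eta<2/\ell$ and every $\sigma^0\in\Sigma$,
\[
\|\sigma^t-\sigma^\star\|\le q_0^{\,t}\,\|\sigma^0-\sigma^\star\|,
\]
where $q_0:=\max\{1-\eta\mu,\ \eta\ell-1\}<1$;
\item[(iv)] in particular, for $0<\eta<2\mu/\ell^2$ the same bound holds with
$q:=\sqrt{1-2\eta\mu+\eta^2\ell^2}<1$ in place of $q_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
By the chain rule, $F(\sigma)=G(\sigma)-D\sigma$. Here $D$ is diagonal with
entries $2c_r$ and $2c_f$, and the $r_i$- and $f_i$-blocks of $G(\sigma)$ are
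the restrictions of $\pm\nabla V_i(S(\sigma))$ to $\E_i$. Let
$h=\sigma-\sigma'$. The vector $S(\sigma)-S(\sigma')$ is a signed sum of the
$2n$ blocks of $h$, so its norm is at most $\sqrt{2n}\,\|h\|$. Applying
Lemma~\ref{lem:curv} to each of the $2n$ blocks of $G$,
\begin{equation}\label{eq:lip}
\begin{aligned}
\|G(\sigma)-G(\sigma')\|
&\le\sqrt{2n}\cdot2\lambda^2M\hat g\cdot\sqrt{2n}\,\|h\|\\
&\le L\|h\|.
\end{aligned}
\end{equation}
Since $\langle Dh,h\rangle\ge2c_{\min}\|h\|^2$, Cauchy--Schwarz gives (i).

Fix $0<\eta<2/\ell$. The entries of the diagonal matrix $I-\eta D$ have
absolute value at most
$\max\{1-2\eta c_{\min},\,2\eta c_{\max}-1\}=q_0-\eta L$. Nonexpansiveness,
the triangle inequality and \eqref{eq:lip} give
\[
\|\Phi(\sigma)-\Phi(\sigma')\|
\le\|(I-\eta D)h\|+\eta L\|h\|\le q_0\|h\|.
\]
As $q_0<1$, the map $\Phi:\Sigma\to\Sigma$ has a unique fixed point
$\sigma^\star$, and its iterates obey the bound in (iii).

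Because $\Sigma$ is a product, $\Phi(\sigma)=\sigma$ means that
$\langle F_i(\sigma),y-\sigma_i\rangle\le0$ for all $i$ and all
$y\in\Sigma_i$. These are the agents' first-order conditions. They are
necessary and sufficient for best responses, since (i), applied to profiles
that differ only in $\sigma_i$, shows that $U_i$ is concave in $\sigma_i$. The
fixed points are thus exactly the MMEs, which proves (ii) and (iii).

Finally, let $0<\eta<2\mu/\ell^2$, so that $q<1$. From $\mu\le\ell$ we get
$\eta<2/\ell$, and also that $(1-\eta\mu)^2$ and $(1-\eta\ell)^2$ are both at
most $q^2$. Hence $q_0\le q$, which proves (iv).
\end{proof}

\begin{remark}[Why the rate improves]
The modulus $q$ uses only that $-F$ is strongly monotone and Lipschitz. The
modulus $q_0$ also uses that the cost term is linear and diagonal. The best
value of $q$ is $\sqrt{1-\mu^2/\ell^2}$, whereas the step $\eta=1/(c_r+c_f)$
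gives $q_0=(\ell-\mu)/(\ell+\mu)$. The certified number of steps per digit of
accuracy falls from $O(\ell^2/\mu^2)$ to $O(\ell/\mu)$.
\end{remark}

\subsection{The best constant}

The proof of the theorem of \cite{WS} is complete and does not use this
subsection. Since \eqref{eq:hess} is exact, it also determines how far the
factor $4$ can be lowered. The number $1/(6\sqrt3)$ below is the maximum of
$z(1-z)(1-2z)$ on $[0,1]$, attained at $z_0=(3-\sqrt3)/6$. It is known as the
curvature bound for a scalar logit \cite[Lemma~3.3]{DSN} and as the bound on
the third central moment of a $[0,1]$-valued variable \cite{Sao}. We need a
version for the mixed moment in \eqref{eq:hess}.

\begin{proposition}[Sharp monotonicity constant]\label{prop:sharp}
Theorem~\ref{thm:main} remains true with $4n\lambda^2M\hat g$ replaced by
\[
L^\star:=\tfrac{4}{3\sqrt3}\,n\lambda^2M\hat g .
\]
For every $n$ and all $\lambda,M,\hat g,c>0$, there is a two-event instance
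with $c_r=c_f=c$ in which the inequality in (i) fails for every $L<L^\star$.
\end{proposition}

\begin{proof}
\emph{Upper bound.} In the notation of Lemma~\ref{lem:curv}, we show that
\begin{equation}\label{eq:sharp}
|\Ex[\bar\gamma\,\bar u^2]|\le\tfrac{1}{3\sqrt3}\,\hat g\,(\max u-\min u)^2 .
\end{equation}
Since $(\max u-\min u)^2\le2\|u\|^2$, this divides the constant of
Lemma~\ref{lem:curv} by $3\sqrt3$. Then \eqref{eq:lip} holds for
$L\ge L^\star$, and the rest of the proof is unchanged.

Constant $u$ is trivial, so shift and scale to $\min u=0$ and $\max u=1$. Put
$v=\Ex[\bar u^2]$, $A=\{\bar u^2>v\}$ and $Q=\Ex[\mathbf 1_A(\bar u^2-v)]$. As
$\bar u^2-v$ has mean zero,
\[
|\Ex[\bar\gamma\,\bar u^2]|=|\Ex[\gamma_i(\bar u^2-v)]|\le2\hat gQ,
\]
so it suffices to prove $Q\le1/(6\sqrt3)$. If $A$ is empty, then $Q=0$.
Otherwise $a:=\Ex\mathbf 1_A\in(0,1)$. Let $s=\Ex[u\mid A]$ and
$d=s-\Ex[u\mid A^c]$. The conditional means of $\bar u$ on $A$ and $A^c$ are
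$(1-a)d$ and $-ad$, and $\Var(u\mid A)\le s(1-s)$ because $u^2\le u$. Hence
\begin{align*}
Q&=a(1-a)\big(\Ex[\bar u^2\mid A]-\Ex[\bar u^2\mid A^c]\big)\\
&\le a(1-a)\big(s(1-s)+(1-2a)d^2\big).
\end{align*}
If $a\ge1/2$, this is at most $1/16<1/(6\sqrt3)$. If $a<1/2$, replace $u$ by
$1-u$ if necessary so that $s\ge1/2$, and hence $|d|\le s$. With $z=as\le a$,
\[
Q\le(1-a)z(1-2z)\le z(1-z)(1-2z)\le\tfrac1{6\sqrt3}.
\]

\emph{Lower bound.} Let every agent be eligible for both events and have
stakes $(\hat g,-\hat g)$. In the model of \cite{WS} this occurs when all
agents are named in two events of opposite valence and there is no rivalry.
Then $S_1-S_2=\omega_1-\omega_2+\langle w,\sigma\rangle$ for a vector
$w\in\{\pm1\}^{4n}$, and $V_i=M\hat g(2p-1)$ with $p=x_1/M$. The Jacobian of
$F$ is
\[
2\lambda^2M\hat g\,p(1-p)(1-2p)\,ww^\top-2cI .
\]
Fix an interior point $\sigma$ of $\Sigma$ and choose $\omega$ so that $p=z_0$
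there. Since $\|w\|^2=4n$, the Jacobian at $\sigma$ has eigenvector $w$ with
eigenvalue $L^\star-2c$. Taking $\sigma'=\sigma+tw$ in (i) and letting $t\to0$
forces $L^\star-2c\le L-2c$.
\end{proof}

The lower bound concerns inequality (i). It does not show that uniqueness
fails when $2c_{\min}\le L^\star$.

\section{NUMERICAL OBSERVATIONS}

Table~\ref{tab:cert} evaluates the guarantees on the six-event instance of
\cite{WS}, where $n=3$, $M=100$, $\hat g=5$ and $c_r=c_f=1$. Each row uses the
smallest $L$ that the result allows. The entries come from the formulas
above, not from simulation. For comparison, \cite{WS} reports an observed
contraction of $0.980$ per step at $\lambda=0.016$ and $\eta=0.01$. None of
the three results reaches that paper's baseline gain $\lambda=0.5$.

\begin{table}[t]
\centering\footnotesize
\caption{Certified gains and steps (rounded down). The last two columns use
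$\lambda=0.016$; the modulus is at $\eta=0.01$.}
\label{tab:cert}
\begin{tabular}{lccc}
\toprule
Result & Gain up to & Step up to & Modulus\\
\midrule
\cite[Thm.~2]{WS} & $0.0163$ & $0.0104$ & $0.99997$\\
Theorem~\ref{thm:main} & $0.0182$ & $0.5656$ & $0.99536$\\
Proposition~\ref{prop:sharp} & $0.0416$ & $0.8712$ & $0.98296$\\
\bottomrule
\end{tabular}
\end{table}

\section{CONCLUSIONS}

The uniqueness and convergence theorem of Wadhwa and Sultana follows from a
centred expansion of one agent's benefit and a triangle inequality. The same
argument weakens the curvature hypothesis and improves the step-size range and
the rate. As in \cite{WS}, the guarantee requires quadratic costs, a gain that
is low relative to those costs, and exact synchronous updates. By
Proposition~\ref{prop:sharp}, a general guarantee at higher gains needs either
more information about stakes and eligibility or an argument that does not
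rest on the monotonicity estimate (i).

\end{document}
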